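# Exact Asymptotics of the Marginal Likelihood for Naive Bayesian Networks with a Slowly Growing Number of Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We derive a formula with vanishing error for the log marginal likelihood of a naive Bayesian network with binary features, a uniform prior and any fixed number of hidden states. The data come from a network with the same number of states or fewer, whose parameters are random with a bounded, exchangeable density. The number of features $n$ tends to infinity, arbitrarily slowly or as fast as $\rho\ln N$, where $N$ is the sample size and $\rho$ is below an explicit threshold. In this regime the random remainder of singular learning theory becomes deterministic: each surplus class contributes the prior volume of the classes that carry less than $\frac12 n\ln n$ nats of information. We evaluate this volume in closed form for all but one critical value of $\rho$. Beyond that value, the power of $N$ paid for a surplus class leaves $\frac12$ and varies continuously.

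## 1 INTRODUCTION

A basic question in clustering is how many classes a data set supports. The Bayesian answer compares models $M_r$ with $r=1,2,\dots$ hidden states through their marginal likelihoods

$$\mathbb I_r=\int P(D\mid M_r,\omega)\,\mu(\omega)\,d\omega . \tag{1}$$

Model selection therefore rests on approximating this integral.

For a regular model with $d$ parameters and $N$ examples, $\ln\mathbb I$ is the maximized log-likelihood minus $\frac d2\ln N$, up to a bounded error (Schwarz, 1978; Haughton, 1988). Rusakov and Geiger (2002, 2005) showed that this BIC score fails for naive Bayesian networks. With two hidden states and a fixed number $n\ge3$ of binary features, the penalty at an independence distribution is $\frac{n+1}2\ln N$ instead of $\frac{2n+1}2\ln N$. The surplus class thus costs $\frac12\ln N$. They asked for formulas that cover any number of hidden states and apply to sampled data.

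Later work treated binary latent trees (Zwiernik, 2011) and multinomial mixtures (Watanabe & Watanabe, 2022). For general mixtures there are bounds on the penalty (Yamazaki & Watanabe, 2003) and results on the emptying of surplus classes (Rousseau & Mengersen, 2011). Drton and Plummer (2017) built a selection criterion on such results.

This theory has two limits. First, the model is fixed as $N$ grows, so it says nothing about how the error depends on $n$. Second, the expansion ends with a random remainder, described only through a resolution of singularities (Watanabe, 2009), so it does not give the posterior odds themselves. Growing dimension has been studied for regular integrals (Shun & McCullagh, 1995), and for mixtures with $N$ held fixed (Chandra, Canale & Dunson, 2023).

Here we show that letting $n$ grow removes both limits. We assume a uniform prior, generic true parameters with $k\le r$ classes, and $n\to\infty$ with $n/\ln N\to\rho$ below a threshold $\rho_+$. Theorem 3 then determines $\mathbb I_r$ up to a factor that tends to one in probability. Except at one critical value of $\rho$, the answer is a closed form that can be evaluated at the fitted parameters. It shows that the charge of $\frac12\ln N$ per surplus class is too small by a term of order $n$, which is of leading order when $\rho>0$.

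Section 2 collects the asymptotic tools, and Section 3 illustrates the method on a simple integral. Section 4 defines the models. Section 5 states the main result, and Section 6 lists open problems. The proof is in the Appendix.

## 2 ASYMPTOTIC APPROXIMATIONS

We write $o_p(1)$ for a quantity that tends to zero in probability. When the dimension grows, the integral (1) is spread over a very large number of nearly independent regions of the parameter space. We therefore use a law of large numbers in place of resolution of singularities. Two classical facts are needed.

**Lemma 1 (Brascamp & Lieb, 1976)** *If $z\in\mathbb R$ has density proportional to $e^{-U}$ with $U''>0$, then $\operatorname{Var}\psi(z)\le E[\psi'(z)^2/U''(z)]$ for every smooth $\psi$ of finite variance.*

**Lemma 2 (Local Limit Approximation)** *Let $Z_n$ be random vectors in $\mathbb R^j$ such that $Z_n/\sqrt n$ converges in law to $\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite. Suppose that for each $R$ there is $c_R>0$ such that $|Ee^{i\alpha\cdot Z_n}|\le e^{-c_Rn\|\alpha\|^2}$ for $\|\alpha\|\le R$ and large $n$. Then $Z_n$ falls in any unit cube with probability $O(n^{-j/2})$. Moreover, if $x_n=o(\sqrt n)$ and $Q$ is continuous and decays exponentially, then*

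$$n^{j/2}\,E\,Q(Z_n+x_n)\to\det(2\pi\Sigma)^{-1/2}\int Q .$$

This is the standard argument for local limit theorems (Stone, 1965; Breiman, 1968, Chapter 10). For integrable $Q$ with compactly supported Fourier transform, the limit follows from Fourier inversion and dominated convergence. A nonnegative function of this kind that dominates the indicator of a cube gives the first claim. A continuous function of compact support lies between two such functions with arbitrarily close integrals, and the first claim controls the tails.

## 3 APPLICATION OF THE TRUNCATION METHOD

The following example shows the mechanism and is not used later. Let $\xi_1,\dots,\xi_M$ be independent standard normal variables, and let

$$\mathbb J=\frac1M\sum_{l=1}^M\int_0^\infty e^{t\xi_l-t^2/2}\,dt .$$

Each integrand is the likelihood ratio of a signal of strength $t$ in direction $l$. For fixed $M$, the variable $\mathbb J$ is random and has infinite mean. We claim that $\mathbb J=(1+o_p(1))\tau$ as $M\to\infty$, where $\tau^2/2=\ln M$.

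With probability tending to one, all $\xi_l\le\tau$. The expectation of $\mathbb J$ on this event is at most $\int_0^\infty P(\xi_1+t\le\tau)\,dt=\tau+o(1)$.

Conversely, keep only $t\le(1-\varepsilon)\tau$ and the terms with $\xi_l\le(1-\varepsilon/2)\tau$. Each term now has mean $(1-\varepsilon+o(1))\tau$ and is bounded by $o(M)$, so the average concentrates. The two bounds together prove the claim.

Thus $\mathbb J$ is the volume of the signals whose information $t^2/2$ is below the entropy $\ln M$. This is the behavior of the random energy model (Derrida, 1981). The same truncation underlies all-or-nothing results in sparse estimation (Niles-Weed & Zadik, 2020). For a surplus class, the entropy turns out to be $\frac12n\ln n$.

## 4 NAIVE BAYESIAN MODELS

For $a\in(0,1)^n$ and $x\in\{0,1\}^n$, let $q_a(x)=\prod_ia_i^{x_i}(1-a_i)^{1-x_i}$. The model $M_r$ consists of the distributions

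$$p_\omega=\sum_{g=1}^rt_g\,q_{a_g},$$

where the weights $t_g$ are positive and sum to one. The data are $D=(x^1,\dots,x^N)$.

The true distribution is $p_*=\sum_{h=1}^kw_hq_{b_h}$, with parameter $\theta_*=(w,b)$. We write $b^i=(b_{1i},\dots,b_{ki})$ for the true parameters of feature $i$. The model $M_k$ has dimension $d=kn+k-1$, and $M_r$ has $m=r-k$ *surplus classes*.

Put $L=n\ln n$ and $f(X)=(1+X)\ln(1+X)-X$. The *information* of an added class with weight $t$ and parameters $a$ is

$$\mathcal K(t,a)=N\sum_xp_*(x)\,f\!\left(\frac{t\,q_a(x)}{p_*(x)}\right).$$

This is the Kullback–Leibler divergence of a Poisson sample with intensity $N(p_*+tq_a)$ from one with intensity $Np_*$. It increases from $0$ to $\infty$ with $t$. Define the critical weight $\tau(a)$ and the volume $V$ by

$$\mathcal K(\tau(a),a)=\frac L2,\qquad V=\int_{(0,1)^n}\tau(a)\,da. \tag{2}$$

## 5 MAIN RESULT

The closed form is built from one-dimensional integrals. For a nonnegative vector $v$, let $|v|$ be the sum of its entries. Let

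$$\Delta=\{v\in[0,\infty)^k:|v|\le\tfrac12\},\qquad u=1-|v|,\qquad s=1/u .$$

For $a\in(0,1)$ and $b\in(0,1)^k$, define

$$K_1(v,a,b)=u\ln\left[\Big(\frac{a}{\prod_hb_h^{v_h}}\Big)^{s}+\Big(\frac{1-a}{\prod_h(1-b_h)^{v_h}}\Big)^{s}\right],\qquad G(v,b)=\int_0^1e^{-K_1}da .$$

Let $\mu_v(\cdot\mid b)$ be the density $e^{-K_1}/G$ on $(0,1)$, and let

$$\Phi(v)=-u\ln N+\sum_{i=1}^n\ln G(v,b^i).$$

The function $\Phi$ is concave. Let $v_*$ maximize it on $\Delta$, with corresponding values $u_*$ and $s_*$.

If $u_*>\frac12$, put $j=k$. If $u_*=\frac12$, put $j=k-1$ and eliminate $v_k$ through $|v|=\frac12$. With Hessians taken in $v_1,\dots,v_j$, define

$$H=\sum_i\int\nabla^2K_1(v_*,a,b^i)\,\mu_{v_*}(a\mid b^i)\,da,\qquad H^\circ=-\nabla^2\Phi(v_*),$$

$$W=\prod_{h=1}^k\Gamma(s_*v_{*h})\,w_h^{-s_*v_{*h}}\times\begin{cases}1,&j=k-1,\\ 2\Gamma(2-s_*)/(s_*-1),&j=k.\end{cases}$$

An empty determinant equals one.

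Finally, for a density $\nu$ on $(0,1)^k$, let $\varphi(v)=\int\ln G(v,b)\,\nu(b)\,db$ and $\bar\varphi(u)=\varphi(\frac{1-u}k\mathbf 1)$. The two thresholds are

$$\rho_-=1/\bar\varphi'(\tfrac12),\qquad \rho_+=1/\bar\varphi'(1).$$

Under assumption A2 below, $0<\rho_-<\rho_+<\infty$. For uniform $\nu$ we have $\rho_+=2$ for every $k$.

**Theorem 3** *Fix $1\le k\le r$ and assume the following.*

**A1** Uniform prior. *The prior of each model is uniform on its parameter space.*

**A2** Generic truth. *The data are an i.i.d. sample from $p_*$. The weight vector $w$ has a fixed bounded density on the simplex ($w=1$ if $k=1$). Independently of $w$, the vectors $b^i$ are i.i.d. with a fixed bounded density $\nu$ that is invariant under permutations of the classes.*

**A3** Growth. *As $N\to\infty$, we have $n\to\infty$ and $n/\ln N\to\rho\in[0,\rho_+)$.*

*Then, with probabilities taken over $\theta_*$ and $D$:*

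*1. (Regular part.) Let $\hat\theta$ be the local maximum of the likelihood of $M_k$ nearest to $\theta_*$ in the maximum norm, and let $\mathcal J$ be minus the Hessian of the log-likelihood there. Then*

$$\ln\mathbb I_k=\ln P(D\mid\hat\theta)-\tfrac12\ln\det\frac{\mathcal J}{2\pi}+\ln\big(k!\,(k-1)!\big)+o_p(1). \tag{3}$$

*2. (Singular part.)*

$$\ln\mathbb I_r=\ln\mathbb I_k+(r-k)\ln V+\ln\left[\binom rk\frac{(r-1)!}{(k-1)!}\right]+o_p(1). \tag{4}$$

*3. (Closed form.) If $\rho\ne\rho_-$, then*

$$\ln V=\Phi(v_*)+u_*\ln\frac{n\ln n\,\sqrt{\det(2\pi u_*H)}}{W}+\frac12\ln\frac{\det H}{\det H^\circ}+o_p(1). \tag{5}$$

*For $\rho<\rho_-$, we have $u_*=\frac12$ with probability tending to one. For $\rho>\rho_-$, the value $u_*$ converges to the root in $(\frac12,1)$ of $\rho\bar\varphi'(u)=1$. The right side of Eq. 5 may be evaluated at $\hat\theta$ in place of $\theta_*$.*

The case $k=1$ is the deepest singularity in the classification used by Rusakov and Geiger. There $\mathbb I_1$ is a product of Beta integrals, and $G(\frac12,b)=\int_0^1(1+(a-b)^2/\sigma^2)^{-1/2}da$ with $\sigma^2=b(1-b)$. This gives an elementary formula.

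**Corollary 4** *Assume A1–A3 with $k=1$ and $\rho<\rho_-$. Let $N_i$ count the ones in feature $i$, and put $\hat b_i=N_i/N$ and $\sigma_i^2=\hat b_i(1-\hat b_i)$. Then*

$$\mathbb I_r=(1+o_p(1))\;r!\left[\sqrt{\frac{n\ln n}{N}}\,\prod_{i=1}^n\sigma_i\ln\frac{(1+\sqrt{\hat b_i})(1+\sqrt{1-\hat b_i})}{\sigma_i}\right]^{r-1}\prod_{i=1}^n\frac{N_i!\,(N-N_i)!}{(N+1)!}.$$

For $r=2$, the powers of $N$ reproduce the penalty $\frac{n+1}2\ln N$. The other factors identify its $O(1)$ term as $n$ grows.

Theorem 3 has three consequences.

First, the Bayes factor $\mathbb I_r/\mathbb I_k$ is asymptotically a function of $\theta_*$ and $N$ alone. Two independent samples from the same source give the same posterior odds, up to a factor tending to one.

Second, $\ln V+\frac12\ln N$ is negative and of exact order $n$. To leading order a surplus class costs $\lambda(\rho)\ln N$, where

$$\lambda(\rho)=\min_{1/2\le u\le1}\{u-\rho\bar\varphi(u)\}.$$

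This function equals $\frac12$ at $\rho=0$, is affine up to $\rho_-$, and tends to $1$ at $\rho_+$. Below $\rho_-$, a surplus class is detected through many slightly unusual examples. Above it, the class is detected through a few outliers. Sparse mixture detection has a similar dichotomy (Ingster, 1997; Donoho & Jin, 2004).

Third, for $\rho>0$ with $\rho\ne\rho_-$, Eq. 5 reads

$$\ln V=\Phi(v_*)+u_*\big(1+\tfrac j2\big)\ln\ln N+u_*\ln\ln\ln N+O_p(1).$$

Watanabe's expansion for a fixed model allows only an integer multiple of $\ln\ln N$, and it has no triple logarithm.

The density $\nu$ in A2 need not match the prior, and it does not appear in Eqs. 3–5. Assumption A3 allows empty cells. Positive statistics require $N\ge2^n$, that is, $\rho\le1/\ln2$, whereas for uniform $\nu$ the theorem extends to all $\rho<2$.

## 6 FUTURE WORK

The following problems remain open.

1. Evaluate $V$ uniformly across $\rho_-$, and extend the expansion through $\rho_+$.
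2. Replace A2 by a deterministic condition, and treat true classes that differ in only a few features.
3. Find the next term of the entropy $\frac12n\ln n$. Our entropy estimates have relative error of order $\ln\ln n/\ln n$, so the convergence in Theorem 3 may be slow.

# APPENDIX: PROOF OF THEOREM 3

We first evaluate $V$. We then reduce $\mathbb I_r/\mathbb I_k$ to an integral over the surplus classes, and bound that integral from both sides.

Realize $\theta_*$ for all $N$ from one draw of $w$ and one infinite sequence $b^1,b^2,\dots$. Let $\zeta_i\in\mathbb R^k$ be the vector of logits of $b^i$. Since $\nu$ is bounded, almost surely for large $n$,

$$\sum_{i\le n}(1+\|\zeta_i\|)^p\le C_pn\ \text{ for each }p,\qquad n^{-2}\le b_{hi}\le1-n^{-2},\qquad \min_xp_*(x)\ge e^{-Cn}. \tag{6}$$

Except in Lemma 8, we condition on a realization that satisfies (6) and the laws of large numbers used below. The positive constants $c,C$ may depend on this realization, but not on $N$. We write $E_*$ for expectation under $p_*$. By A3, $N\ge e^{cn}$.

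We use the elementary bounds

$$\frac{X^2}{2(1+X)}\le f(X)\le X\ln(1+X)\le2f(X),\qquad f(\kappa X)\ge\kappa f(X)\quad(\kappa\ge1).$$

## USEFUL TRANSFORMATIONS

For one feature, let $z=\operatorname{logit}a$, and define $\xi$ and $y$ by

$$\xi=(z-v\cdot\zeta)/u=\operatorname{logit}y .$$

Then $K_1=\ln(1-a)-\sum_hv_h\ln(1-b_h)+u\ln(1+e^\xi)$. Differentiating in all $k$ coordinates of $v$ gives

$$\partial_hK_1=\mathrm{KL}(y\,\|\,b_h),\qquad \nabla^2K_1=\frac{y(1-y)}u(\zeta-\xi\mathbf 1)(\zeta-\xi\mathbf 1)^{\mathsf T}, \tag{7}$$

where KL is the divergence between Bernoulli laws. Uniformly in $a$ and $v$, the function $K_1$ and its gradient are $O(1+\|\zeta\|)$, and its Hessian is $O((1+\|\zeta\|)^2)$.

For $a\in(0,1)^n$, put

$$K(v,a)=\sum_iK_1(v,a_i,b^i),\qquad F(v,a)=-u\ln N-K(v,a).$$

Then $F$ is concave in $v$, and $e^{F(v,a)}da=e^{\Phi(v)}\mu_v(da)$, where $\mu_v=\prod_i\mu_v(\cdot\mid b^i)$.

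Let $R=R_{v,a}$ be the product law $q_y$. By construction, $q_a=e^KR^u\prod_hq_{b_h}^{v_h}$. For a weight $t$, put

$$S_h(x)=\ln\frac{tq_a(x)}{q_{b_h}(x)},\qquad X=\frac{tq_a}{p_*}=\Big(\sum_hw_he^{-S_h}\Big)^{-1}.$$

Changing measure to $R$, in the manner of Bahadur and Rao (1960), gives

$$\mathcal K(t,a)=(te^{-F})^s\,E_RQ(S),\qquad Q(S)=e^{-s\,v\cdot S}f(X)/X. \tag{8}$$

Since $p_*\ge w_hq_{b_h}$ and $s|v|=s-1$, we also have

$$Np_*X^s\le C\,(te^{-F})^sR. \tag{9}$$

At $t=e^F$ we have $S_h=-u\ln N+\ln(R/q_{b_h})-\sum_{h'}v_{h'}\ln(R/q_{b_{h'}})$. By Eq. 7, at this weight

$$E_RS_h=v\cdot\nabla F-\partial_hF. \tag{10}$$

Up to a constant, $S=\sum_ix_id_i$, where $d_i=z_i\mathbf 1-\zeta_i=(I-\mathbf 1v^{\mathsf T})(\xi_i\mathbf 1-\zeta_i)$. Hence

$$\operatorname{Cov}_RS=u\,(I-\mathbf 1v^{\mathsf T})\,\nabla^2K\,(I-\mathbf 1v^{\mathsf T})^{\mathsf T},\qquad\det(I-\mathbf 1v^{\mathsf T})=u. \tag{11}$$

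The $p$-th absolute central moment of $x_id_i$ is at most $C_p(1+\|\zeta_i\|)^p$. By (6) and Rosenthal's inequality, uniformly in $a$ and $v$,

$$E_R\|S-E_RS\|^p\le C_pn^{p/2}. \tag{12}$$

**Lemma 5** *Each function $\ln G(\cdot,b)$ is concave, and $\nabla^2\varphi$ is negative definite on $\Delta$. For large $n$,*

$$\Phi(v)\le\Phi(v_*)-cn\|v-v_*\|^2\qquad(v\in\Delta). \tag{13}$$

*Proof.* Write $G=\int e^{-U}dz$ with $U=K_1-\ln(a(1-a))$. Let a dot denote the derivative in a direction $e\neq0$ of $v$. Put $\beta=y(1-y)/u$ and $B=e\cdot(\zeta-\xi\mathbf 1)$. Then

$$U_{zz}=a(1-a)+\beta,\qquad \dot U_z=-\beta B,\qquad \ddot U=\beta B^2 .$$

By Lemma 1,

$$-e^{\mathsf T}(\nabla^2\ln G)e=E\ddot U-\operatorname{Var}\dot U\ge E\,\frac{a(1-a)\beta B^2}{a(1-a)+\beta}.$$

The right side is nonnegative. It is positive when $e\cdot\zeta\ne0$, which holds for $\nu$-almost every $b$. By the uniform law of large numbers, $n^{-1}\sum_i\ln G(\cdot,b^i)\to\varphi$ in $C^2(\Delta)$. This gives (13). ∎

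It follows that $\bar\varphi'$ is strictly decreasing. By Eq. 7 it is positive, and $\bar\varphi'(1)=E\,\mathrm{KL}(a\|b_1)$ for uniform $a$. This equals $\frac12$ when $\nu$ is uniform.

Let $u_\infty=\frac12$ if $\rho\le\rho_-$, and otherwise let $u_\infty$ solve $\rho\bar\varphi'(u)=1$. Put $v_\infty=\frac{1-u_\infty}k\mathbf 1$. Its coordinates are positive because $\rho<\rho_+$.

**Location of maxima.** Suppose $\psi_N\to\psi$ in $C^1(\Delta)$, where $\psi$ is strictly concave and $\nabla\psi(v_\infty)=\nabla\varphi(v_\infty)$. We claim that the maximizers of $\frac{\ln N}n|v|+\psi_N(v)$ tend to $v_\infty$.

By symmetry, every partial derivative of $\psi$ at $v_\infty$ equals $-\bar\varphi'(u_\infty)$. So $v_\infty$ satisfies the first order conditions of the limit problem, whose maximizer is unique. If $\rho=0$, first replace $\frac{\ln N}n$ by a large constant, which does not move the maximizer.

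If $\rho<\rho_-$, all partial derivatives of the objective near $v_\infty$ exceed some $c>0$, so the maximizers lie on the face $u=\frac12$. Applied to $\Phi/n$, this proves the statements about $u_*$ in Theorem 3.

## EVALUATION OF THE VOLUME

Let $\hat v(a)$ maximize $F(\cdot,a)$, with corresponding value $\hat u$, and put $t_0(a)=e^{F(\hat v,a)}$. Let $\mathcal G$ be the grid of points $v\in\Delta$ with $2\lceil\sqrt n\rceil v\in\mathbb Z^k$.

Choose $v^\sharp(a)\in\mathcal G$ within $C/\sqrt n$ of $\hat v(a)$, in the smallest closed face that contains $\hat v(a)$. Along this face the gradient of $F$ vanishes at $\hat v$, and the Hessian is $O(n)$. Hence $t_0(a)\le Ce^{F(v^\sharp,a)}$. For every set $\mathcal E$, it follows that

$$\int_{\mathcal E}t_0\,da\le C\sum_{v\in\mathcal G}e^{\Phi(v)}\mu_v\big(\mathcal E\cap\{v^\sharp=v\}\big). \tag{14}$$

Let $\Pi$ be the law with density $\mu_{v_\infty}(a\mid b)\nu(b)$. Let $\mathcal T$ be the set of $a$ for which the empirical law of the pairs $(a_i,b^i)$ is within $\varepsilon_N$ of $\Pi$ in the bounded Lipschitz metric.

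For a fixed tolerance, Hoeffding's inequality gives $\mu_v(\mathcal T^c)\le e^{-cn}$, uniformly over $\|v-v_*\|\le n^{-1/8}$. We let $\varepsilon_N\to0$ so slowly that $\mu_v(\mathcal T^c)\le e^{-n^{2/3}}$ for these $v$.

**Lemma 6** *(a) We have $V\ge e^{\Phi(v_*)}\ge e^{-Cn}N^{-1/2}$ and $\int_{\mathcal T^c}\tau\,da=o(e^{\Phi(v_*)})$.*

*(b) Uniformly on $\mathcal T$, we have $\hat v(a)\to v_\infty$, $\ \tau(a)\le n^Ct_0(a)$, and $\|a-b_h\|\ge c\sqrt n$ for all $h$.*

*Proof.* (a) Since $1+c\le s_*\le2$, we have $f(X)\le CX^{s_*}$. By (9), $\mathcal K(t,a)\le C<L/2$ at $t=e^{F(v_*,a)}$. So $\tau(a)\ge e^{F(v_*,a)}$ and $V\ge e^{\Phi(v_*)}$. Evaluating $\Phi$ at a point with $u=\frac12$ gives the second inequality.

Next use Eq. 8 at $v=\hat v$ and $t=t_0$. We have $Q\ge\frac14e^{\chi(S)}$, where

$$\chi(S)=\min(0,S_1,\dots,S_k)-s\,v\cdot S .$$

Let $\gamma=v\cdot\nabla F$. Optimality of $\hat v$ against the vertices of $\Delta$ gives $\gamma\ge0$ and $\partial_hF\le2\gamma$. By Eq. 10, $E_RS_h\ge-\gamma$ and $s\,v\cdot E_RS=-\gamma$. So $\chi(E_RS)\ge0$. Since $\chi$ is Lipschitz,

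$$\mathcal K(t_0,a)\ge\tfrac14E_R\,e^{-C\|S-E_RS\|}. \tag{15}$$

By Jensen's inequality and (12), this is at least $e^{-C\sqrt n}$. Therefore $\tau\le e^{C\sqrt n}t_0$ for all $a$. By (13) and (14), $\int_{\mathcal T^c}t_0\,da\le n^Ce^{\Phi(v_*)-n^{2/3}}$. This proves (a).

(b) On $\mathcal T$, the bounds after Eq. 7 together with (6) show that $K(\cdot,a)/n\to E_\Pi K_1$ in $C^2(\Delta)$. The limit has positive definite Hessian, and its gradient at $v_\infty$ is $-\nabla\varphi(v_\infty)$. The paragraph on the location of maxima gives $\hat v\to v_\infty$.

We check the hypotheses of Lemma 2 for $S-E_RS$ under $R_{\hat v,a}$, along any sequence $a\in\mathcal T$. The central limit theorem follows from Eq. 11 and Lyapunov's condition. The characteristic function has modulus at most

$$\exp\Big(-2\sum_iy_i(1-y_i)\sin^2(\alpha\cdot d_i/2)\Big).$$

Under $\Pi$, the vector $z\mathbf 1-\zeta$ has a density. So the sum divided by $n$ converges to a positive limit, uniformly on compact sets of $\alpha\neq0$. For small $\alpha$, the terms with $(z_i,\zeta_i)$ in a large fixed ball contribute at least $cn\|\alpha\|^2$.

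Lemma 2 and (15) now give $\mathcal K(t_0,a)\ge cn^{-k/2}$, hence $\tau\le n^Ct_0$. The last claim holds because $E_\Pi(a-b_h)^2>0$. ∎

**Proof of Eq. 5.** Let $a\in\mathcal T$, $v=\hat v$ and $t=t_0e^\gamma$, where $0\le\gamma\le\ln^2n$. We evaluate $E_RQ(S)$ in each of the two phases.

*Case $\rho>\rho_-$.* Here $\hat v$ is interior, so $E_RS=\gamma\mathbf 1$ by Eq. 10. The numbers $sv_h$ and $1-s|v|=2-s$ are bounded away from zero. So $Q\le C(1+\|S\|)e^{\chi(S)}$ decays exponentially, uniformly for $v$ near $v_\infty$.

Take the variables $w_he^{-S_h}$ as coordinates and use Dirichlet's integral. This gives

$$\int Q\,dS=\frac{\prod_h\Gamma(sv_h)w_h^{-sv_h}}{\Gamma(s-1)}\int_0^\infty X^{-s-1}f(X)\,dX .$$

Since $f''=1/(1+X)$, two integrations by parts show that the last integral equals $\Gamma(2-s)\Gamma(s-1)/(s(s-1))$. By Eq. 11, $\det\operatorname{Cov}_RS=(1+o(1))u_*^{k+2}\det H$.

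*Case $\rho<\rho_-$.* Here $s=2$, and the derivatives $\partial_hF$ are equal to each other and at least $cn$. By Eq. 10, the means $E_RS_h$ are equal and at most $-cn$. Write

$$Q=Q_0\cdot\frac{2f(X)}{X^2},\qquad Q_0=\tfrac12e^{-2v\cdot S}X .$$

The factor $2f(X)/X^2$ lies in $[0,1]$. By (12), it is $1-o(1)$ outside an event of probability $O(n^{-p})$, for every $p$.

The function $Q_0$ is bounded, depends only on the differences $S_h-S_k$, and decays exponentially in them. Its integral over these differences is $\frac12\prod_h\Gamma(2v_h)w_h^{-2v_h}$, again by Dirichlet's integral. By Eq. 11, their covariance is $u_*H+o(n)$. When $k=1$, simply $Q_0=\frac12$.

In both cases Lemma 2 and Eq. 8 give, uniformly,

$$\mathcal K(t_0e^\gamma,a)=(1+o(1))\frac{W\,e^{\gamma/\hat u}}{2\sqrt{\det(2\pi u_*H)}} .$$

Put $\Xi=L\sqrt{\det(2\pi u_*H)}/W$. Solving Eq. 2 gives $\tau=(1+o(1))\,t_0\,\Xi^{\hat u}$ on $\mathcal T$. With Lemma 6(a),

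$$V=(1+o(1))\,e^{\Phi(v_*)}\,\Xi^{u_*}\,E_{\mu_{v_*}}\!\Big[1_{\mathcal T}\,e^{F(\hat v,a)-F(v_*,a)}\,\Xi^{\hat u-u_*}\Big]. \tag{16}$$

It remains to evaluate the expectation. We work in the coordinates $v_1,\dots,v_j$. Let $H_\infty$ and $H^\circ_\infty$ be the limits of $H/n$ and $H^\circ/n$, which are positive definite.

Under $\mu_{v_*}$, the gradient $\nabla F(v_*,a)$ is a sum of independent terms. Its mean is $\nabla\Phi(v_*)=0$ and its covariance is $H-H^\circ$. So $\nabla F/\sqrt n$ converges in law to $Z\sim\mathcal N(0,H_\infty-H^\circ_\infty)$. Taylor expansion on $\mathcal T$ then gives the joint limits in law

$$\sqrt n(\hat v-v_*)\to H_\infty^{-1}Z,\qquad F(\hat v,a)-F(v_*,a)\to\tfrac12Z^{\mathsf T}H_\infty^{-1}Z .$$

Since $\ln\Xi=O(\ln n)$, also $\Xi^{\hat u-u_*}\to1$ in probability.

On the event $\sqrt n\|\hat v-v_*\|\le T$, the integrand in Eq. 16 is bounded. By (13) and (14), the complement contributes at most

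$$C\sum_{v\in\mathcal G:\ \sqrt n\|v-v_*\|>T-C}\exp\big(-cn\|v-v_*\|^2+C\|v-v_*\|\ln n\big).$$

This tends to zero as $T\to\infty$, uniformly in large $n$. The expectation therefore converges to

$$Ee^{Z^{\mathsf T}H_\infty^{-1}Z/2}=(\det H_\infty/\det H_\infty^\circ)^{1/2},$$

which proves Eq. 5. ∎

## REDUCTION TO THE SURPLUS CLASSES

By *moments* we mean expectations of products of at most $2r$ distinct features. A parameter is *$\eta$-separated* if any two of its classes differ by at least $\eta$ in at least $4r$ coordinates. For large $n$, the true parameter is $(2/n)$-separated.

**Lemma 7** *Let $\omega$ have $r'$ classes, where $k\le r'\le r$, and let $\theta=(w,b)$ have $k$ classes. Suppose that both are $\eta$-separated, with $\eta\le1$, and that their moments differ by at most $\delta$.*

*(a) At least $r'-k$ weights of $\omega$ are at most $C\delta\eta^{-2r}$.*

*(b) There is $A_0=A_0(r)$ with the following property. If $\eta=1/n$, all $w_h\ge1/n$ and $\delta\le n^{-A_0}$, then $k$ classes of $\omega$ match those of $\theta$ to within $n^{A_0}\delta$ in weight and in every coordinate. The other weights are at most $n^{A_0}\delta$.*

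*Proof.* Call $a_g$ and $b_h$ *partners* if they differ by $\eta/2$ or more in fewer than $2r$ coordinates. By separation, a class has at most one partner.

Fix a class $y$ of either parameter and a coordinate $i_0$. For each other class $y'$ that is not the partner of $y$, choose a coordinate $i(y')\neq i_0$ in which $y$ and $y'$ differ by at least $\eta/2$. There are at most $2r-1$ such classes, so these coordinates can be chosen distinct. Put

$$P(x)=\prod_{y'}\big(x_{i(y')}-y'_{i(y')}\big).$$

The mean of $P$ under $q_a$ is $P(a)$. This vanishes at every $y'$, while $|P(y)|\ge(\eta/2)^{2r}$. Comparing the means of $P$ under the two parameters shows that a class with no partner has weight at most $C\delta\eta^{-2r}$. This proves (a).

Under the hypotheses of (b), it follows that each $b_h$ has a partner $a_g$. Take $y=b_h$. Comparing the means of $P(x)(x_{i_0}-a_{gi_0})$ gives $|b_{hi_0}-a_{gi_0}|\le n^C\delta$ for every $i_0$. Comparing the means of $P$ then gives $|w_h-t_g|\le n^C\delta$. ∎

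Let $\operatorname{err}(\omega)$ be the largest difference between a moment of $\omega$ and its empirical value. By Hoeffding's inequality, for data drawn from $p_\omega$,

$$P\big(\operatorname{err}(\omega)>\kappa/\sqrt N\big)\le2(n+1)^{2r}e^{-2\kappa^2}. \tag{17}$$

Call $\omega$ *tame* if it is $(1/n)$-separated, its classes are at mutual Euclidean distance at least $n^{1/4}$, and $\sum_i|\operatorname{logit}a_{gi}|\le L$ for every $g$. Call it *bad* if it is not tame or if $\operatorname{err}(\omega)>n/\sqrt N$.

**Lemma 8** *For $r'\in\{k,r\}$, with probability tending to one, the bad parameters contribute at most $N^{-(r'-k)/2}e^{-cL}\,\mathbb I_k$ to $\mathbb I_{r'}$.*

*Proof.* Let $m'=r'-k$. Let $\mathbb P_{r'}$ be the law under which $\omega$ is drawn from the prior of $M_{r'}$ and $D$ is drawn from $p_\omega$. Let $\mathcal A$ be the event that some $(1/n)$-separated parameter with $k$ classes has error at most $n/\sqrt N$. This event depends only on $D$.

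Let $\eta(\omega)$ be the largest $\eta\le1/n$ for which $\omega$ is $\eta$-separated. Under the prior:

- $\eta(\omega)<\eta\le1/n$ has probability at most $r^2n^{4r}(2\eta)^{n-4r}$.
- Two classes are within $n^{1/4}$ with probability at most $e^{-L/4+O(n)}$, by the volume of a Euclidean ball.
- The condition on the logits fails with probability at most $C^ne^{-L/2}$.

Hence $E\,\eta(\omega)^{-2rm'}\le n^C$ and $E[\eta(\omega)^{-2rm'};\text{ not tame}]\le e^{-cL}$.

Suppose that $\mathcal A$ holds and $\operatorname{err}(\omega)\le\kappa/\sqrt N$, with $\kappa\ge n$. By Lemma 7(a), $m'$ weights are at most $C\kappa\,\eta(\omega)^{-2r}/\sqrt N$. Given the class parameters, this has prior probability at most $C(\kappa\,\eta(\omega)^{-2r})^{m'}N^{-m'/2}$.

Use this bound with $\kappa=n$ for the parameters that are not tame. For larger errors, multiply it by (17) and sum over the ranges $\kappa-1<\sqrt N\operatorname{err}(\omega)\le\kappa$ with integer $\kappa>n$. We obtain

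$$\mathbb P_{r'}(\mathcal A,\ \omega\text{ bad})\le N^{-m'/2}e^{-cL}.$$

The left side is the $\mathbb P_k$-expectation of $1_{\mathcal A}\,\mathbb I_{r'}^{\rm bad}/\mathbb I_k$. By Markov's inequality, this variable exceeds $N^{-m'/2}e^{-cL/2}$ with $\mathbb P_k$-probability at most $e^{-cL/2}$.

By A2, the actual law of $D$ is at most $C^n$ times its law under $\mathbb P_k$, and $C^ne^{-cL/2}\to0$. Finally, $\theta_*$ witnesses $\mathcal A$ with probability tending to one, by (17). ∎

Let $\delta=n^A/\sqrt N$ for a large constant $A$, and let $\mathcal U$ be the box of radius $\delta$ around $\theta_*$. Apply Lemma 7(b) with $\theta=\theta_*$. With probability tending to one, every parameter that is not bad consists of $k$ main classes and of surplus classes with weights at most $\delta$. After renormalizing their weights, the main classes form a point $\theta\in\mathcal U$. In particular,

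$$\mathbb I_k=(1+o_p(1))\,k!\,(k-1)!\int_{\mathcal U}P(D\mid\theta)\,d\theta. \tag{18}$$

**Proof of Eq. 3.** In this proof $C$ does not depend on $A$. By (6), the derivatives of $\ln p_\theta(x)$ of orders one to three are at most $n^C$ on $\mathcal U$.

By Lemma 7(b), in every unit direction at $\theta_*$ some moment has derivative of size at least $n^{-C}$. By the Cauchy–Schwarz inequality, the Fisher information of one example is then at least $n^{-C}I$.

With probability tending to one, the score at $\theta_*$ is therefore at most $n^C\sqrt N$, and the Hessian of the log-likelihood is at most $-Nn^{-C}I$ throughout $\mathcal U$. So for large $A$ there is a unique local maximum $\hat\theta$ in $\mathcal U$, within $n^C/\sqrt N$ of $\theta_*$.

The cubic Taylor remainder about $\hat\theta$ is at most $Nn^C\delta^3=o(1)$ on $\mathcal U$. For large $A$, the Gaussian mass outside $\mathcal U$ is $o(1)$. Eq. 18 now gives Eq. 3. ∎

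This also justifies evaluating Eq. 5 at $\hat\theta$. The logits change by less than any power of $1/n$. So does $\Phi$, because $K_1$ is Lipschitz in $\zeta$, and so does its maximizer, by (13). The value of $j$ and the limits of $H/n$, $H^\circ/n$ and $W$ are unchanged.

From now on, $m\ge1$ and $(t,a)=(t_g,a_g)_{g\le m}$ denotes the surplus classes. Define

$$p_{t,a}=\frac{p_*+\sum_gt_gq_{a_g}}{1+|t|},\qquad\Lambda(t,a)=\prod_{l=1}^N\frac{p_{t,a}(x^l)}{p_*(x^l)} .$$

Call a class $a$ *far* if $\|a-b_h\|\ge\frac12n^{1/4}$ for all $h$. Call it *admissible* if it is far and $\sum_i|\operatorname{logit}a_i|\le L$. The surplus classes of a parameter that is not bad are admissible.

There are $r!/m!$ ways to label the main classes, and they give disjoint regions. In each region the prior density in the coordinates $(\theta,t,a)$ is $(r-1)!(1-|t|)^{k-1}$.

Put $\delta'=n^3\delta$. By (6), $p_\theta/p_*=1+O(\delta')$ uniformly in $x$ and in $\theta\in\mathcal U$. Hence $p_\omega/p_\theta$ lies between the two values of

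$$(1-|t|)\Big(1+\sum_gt_g^\pm q_{a_g}/p_*\Big),\qquad t^\pm=(1\pm C\delta')t .$$

Also $(1-|t|)^N(1+|t^\pm|)^N=e^{O(N\delta'|t|)}$. Change variables to $t^\pm$ and divide by Eq. 18. By Lemmas 8 and 6(a), the bad parameters contribute $o_p(V^m)$. With $C_{r,k}=\binom rk\frac{(r-1)!}{(k-1)!}$, we get

$$(1-o_p(1))\,\mathbb J_-\le\frac{\mathbb I_r}{C_{r,k}\,\mathbb I_k}\le(1+o_p(1))\,\mathbb J_++o_p(V^m), \tag{19}$$

where

$$\mathbb J_-=\int_{t_g\le\delta/2}e^{-CN\delta'|t|}\Lambda\,dt\,da,\qquad \mathbb J_+=\int_{t_g\le2\delta,\ a_g\text{ admissible}}e^{CN\delta'|t|}\Lambda\,dt\,da .$$

The exponential factors are controlled by the following bound. For every far class $a$,

$$e^{-Cn}\le\sqrt N\,\tau(a)\le e^{-c\sqrt n},\qquad\text{so that}\quad N\delta'\tau(a)=o(1). \tag{20}$$

The lower bound follows from $f(X)\le X^2/2$ and (6). For the upper bound, let $\mathcal E$ be the set of $x$ with $(a-b_h)\cdot(x-\frac{a+b_h}2)>0$ for all $h$. Hoeffding's inequality gives $q_a(\mathcal E)\ge\frac12$ and $p_*(\mathcal E)\le e^{-\sqrt n/8}$. By Jensen's inequality on $\mathcal E$,

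$$\frac L2\ge\frac{N\tau^2}{8(p_*(\mathcal E)+\tau)} .$$

Since $N\ge e^{cn}$, this proves (20).

## UPPER BOUND

**Lemma 9** *For each $\varepsilon\in(0,1)$ there is an event $\mathcal B$, of probability tending to one, such that $E_*[1_{\mathcal B}\mathbb J_+]\le((1+\varepsilon)^m+o(1))V^m$.*

*Proof.* Consider the points $(z_0',z')$ of the lattice of mesh $1/(\sqrt n\ln n)$ in $\mathbb R^{1+n}$ that satisfy $\|z'\|_1\le2L$ and $|z_0'+\frac12\ln N|\le3L$. Their number is at most

$$n^C(C\sqrt n\ln^2n)^n=e^{L/2+o(L)} .$$

For each such point, put

$$X'(x)=\frac{e^{z_0'+z'\cdot x}}{p_*(x)},\qquad \ell'=\ln(1+X'),\qquad T=\sum_l\ell'(x^l)-NE_*X' .$$

Then $E_*e^T\le1$. So the event $\mathcal B$ that $T\le(1+\varepsilon/2)L/2$ at all these points has probability tending to one.

Fix an admissible class $a$, and let $X=\tau(a)q_a/p_*$. Write $\tau(a)q_a(x)=e^{z_0+z\cdot x}$. Round the coordinates of $(z_0,z)$ to adjacent lattice values, independently and without bias. By (20), the result is one of the points above.

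Now $X'=Xe^Y$, where for each $x$ the variable $Y(x)$ is centered and sub-Gaussian with variance proxy $O(1/\ln^2n)$. By Markov's inequality, some rounding satisfies

$$NE_*\big[f(X)(e^{5|Y|}-1)\big]=o(L),\qquad E_*X'\le4\tau(a). \tag{21}$$

Put $\ell=\ln(1+X)$. Then $e^{-|Y|}\ell\le\ell'\le e^{|Y|}\ell$, and $\ell\le Cn$ by (6). Differentiating in $X'$ shows that

$$0\le f(X)-\big[(1+X)\ell'-X'\big]\le\frac{(X'-X)^2}{1+\min(X,X')}\le2f(X)(e^{5|Y|}-1).$$

Also $(1+X)\ell^2\le X\ell(1+\ell)\le Cnf(X)$. Since $NE_*f(X)=L/2$, these bounds and (21) give

$$NE_*[(1+X)\ell'-X']\ge\tfrac L2-o(L),\qquad \tfrac L2-o(L)\le NE_*[X\ell']\le CL,\qquad NE_*[(1+X)\ell'^2]\le CnL. \tag{22}$$

Take $(t,a)$ in the domain of $\mathbb J_+$, and put $\kappa_g=t_g/\tau(a_g)$. Suppose that $\kappa=\max_g\kappa_g\ge1+\varepsilon$. Use the statistic $T$ of the class that attains the maximum.

We have $p_{t,a}\ge(1-|t|)(1+\kappa X)p_*$. For $\beta>0$, we also have $\beta\ell'-\beta^2\ell'^2/2\le1-e^{-\beta\ell'}\le\beta\ell'$. So for a sample from $p_{t,a}$,

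$$\ln Ee^{-\beta T}\le-\beta NE_*[(1+\kappa X)\ell'-X']+\tfrac12\beta^2NE_*[(1+\kappa X)\ell'^2]+\beta|t|NE_*[(1+\kappa X)\ell'] .$$

By (20)–(22), the last term is $o(\beta\kappa)$. The whole right side is at most $-\beta\kappa(L/2-o(L))+C\beta^2\kappa nL$.

On $\mathcal B$ we have $T\le(1-\varepsilon/4)\kappa L/2$. Taking $\beta=c\varepsilon/n$ in Chernoff's bound gives

$$E_*[1_{\mathcal B}\Lambda(t,a)]=P_{t,a}(\mathcal B)\le n^{-c\varepsilon^2\kappa}.$$

Substitute $t_g=\kappa_g\tau(a_g)$ in $\mathbb J_+$ and use (20). Then

$$E_*[1_{\mathcal B}\mathbb J_+]\le V^m\int_{[0,\infty)^m}e^{o(1)\kappa}\Big(1_{\{\kappa\le1+\varepsilon\}}+n^{-c\varepsilon^2\kappa}\Big)d\kappa_1\cdots d\kappa_m ,$$

and the integral tends to $(1+\varepsilon)^m$. ∎

## LOWER BOUND

**Lemma 10** *For each $\varepsilon\in(0,1)$, we have $\mathbb J_-\ge(1-o_p(1))(1-\varepsilon)^mV^m$.*

*Proof.* Draw the pairs $(t_g,a_g)$ independently and uniformly from the set

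$$\{(t,a):a\in\mathcal T,\ 0\le t\le(1-\varepsilon)\tau(a)\}.$$

By Lemma 6, this set has volume $(1-\varepsilon-o(1))V$, and its classes are far. By (20) and Lemma 6(a), each $a_g$ has density at most $e^{Cn}$. Also $N\delta'|t|$ and $N|t|^2$ are $o(1)$. It therefore suffices to show that the average of $\Lambda$ over this draw is at least $1-o_p(1)$.

*Truncation.* For a class $(t,a)$ in this set, let $X=tq_a/p_*$, and take $s$ and $R_a$ at the grid point $v^\sharp(a)$. By Lemma 6(b) and (9),

$$s\ge1+c,\qquad Np_*X^s\le n^CR_a. \tag{23}$$

Put $\tilde X=X1_{\{X\le n^{C_1}\}}$ and $\tilde t=E_*\tilde X$. For large $C_1$, (23) gives $N(t-\tilde t)\le n^{C-C_1(s-1)}=o(1)$.

For $B\subseteq\{1,\dots,m\}$, let $\tilde\Lambda_B$ be the likelihood ratio of the sample for the distribution proportional to $p_*(1+\sum_{g\in B}\tilde X_g)$. Write $\tilde\Lambda$ when $B$ is the full set. Then

$$\Lambda\ge(1-o(1))\tilde\Lambda,\qquad \tilde\Lambda\le(1+o(1))\,\tilde\Lambda_{B^c}\prod_{g\in B}\tilde\Lambda_{\{g\}}. \tag{24}$$

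*Overlaps.* Write the means of $R_a$ as $y_i=\sin^2\vartheta_i(a)$, with $\vartheta_i\in(0,\pi/2)$. Call $a$ and $a'$ *close* if $\|\vartheta(a)-\vartheta(a')\|\le\ln n$.

Since $s\le2$, we have $\tilde X\le n^{C_1}X^{s/2}$. So by (23), classes that are not close satisfy

$$NE_*[\tilde X\tilde X']\le n^C\sum_x\sqrt{R_aR_{a'}}=n^C\prod_i\cos(\vartheta_i-\vartheta_i')\le n^Ce^{-\frac12\ln^2n}=o(1). \tag{25}$$

For a fixed grid point, the relation $z=u\xi+v\cdot\zeta$ with $u\ge\frac12$ gives

$$\frac{da_i}{d\vartheta_i}=\frac{2u\,a_i(1-a_i)}{\sqrt{y_i(1-y_i)}}\le Ce^{\|\zeta_i\|}.$$

A ball of radius $\ln n$ in $\mathbb R^n$ has volume $e^{-L/2+o(L)}$. Summing over $\mathcal G$ and using (6), we find that for every $a'\in\mathcal T$,

$$P(a_g\text{ is close to }a')\le e^{-L/2+o(L)}. \tag{26}$$

*First moment.* Let $\mathcal E$ be the event that $\ln\tilde\Lambda_{\{g\}}\le(1-\varepsilon/2)L/2$ for all $g$. Let $Z$ be the average of $\tilde\Lambda1_{\mathcal E}$ over the draw.

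By (26), with probability $1-o(1)$ no two classes of the draw are close. For such a draw, sample the data from the distribution that defines $\tilde\Lambda$. By (25), the variable $\ln\tilde\Lambda_{\{g\}}$ then has mean at most

$$NE_*f(\tilde X_g)+\sum_{g'\ne g}NE_*[\tilde X_g\tilde X_{g'}]+N\tilde t_g^{\,2}\le(1-\varepsilon)L/2+o(1).$$

Its variance is $O(L\ln n)$, because $\ln(1+\tilde X_g)=O(\ln n)$. Chebyshev's inequality gives $E_*Z\to1$.

*Second moment.* Take two independent draws, and mark the second with primes. Let $B$ be the set of $g$ such that $a_g$ is close to some class of the second draw. By (25),

$$E_*[\tilde\Lambda_{B^c}\tilde\Lambda']\le\exp\Big(\sum_{g\notin B}\sum_{g'}NE_*[\tilde X_g\tilde X'_{g'}]\Big)=1+o(1).$$

With (24), this gives

$$E_*[\tilde\Lambda1_{\mathcal E}\tilde\Lambda']\le(1+o(1))\,e^{|B|(1-\varepsilon/2)L/2}.$$

By (26) and independence, a given set $B$ occurs with probability at most $e^{-|B|(L/2-o(L))}$. Therefore

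$$E_*Z^2\le(1+o(1))\sum_Be^{-|B|(\varepsilon L/4-o(L))}=1+o(1).$$

So $Z\to1$ in probability, and the first inequality of (24) proves the lemma. ∎

**Proof of Eq. 4.** Let $\Psi=\mathbb I_r/(C_{r,k}V^m\mathbb I_k)$, and let $\varepsilon\to0$ slowly in Lemmas 9 and 10.

By (19) and Lemma 10, $\Psi\ge1-o_p(1)$. By (19) and Lemma 9, $\Psi\le\Psi'+o_p(1)$ for a nonnegative variable $\Psi'$ with $E_*\Psi'\le1+o(1)$.

A nonnegative variable that is at least $1-o_p(1)$ and has mean at most $1+o(1)$ tends to one in probability. Hence $\Psi'\to1$, and so $\Psi\to1$ in probability. This completes the proof of Theorem 3. ∎
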